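# Indirect Control of Planar Advection-Diffusion Fields by Fast Robotic Swarms: An Impulsive Limit with Square-Root Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a swarm gains from speed when it controls an advection-diffusion field through on-board sources. We use the mean-field model of Sinigaglia, Manzoni, Braghin and Berman, whose control energy consists of unweighted squared $L^2$ norms, and we impose a speed limit $U$. The domain is planar, bounded and convex; the current is bounded, incompressible and tangent to the boundary; and the initial swarm density is continuous and positive. We prove that, as $U\to\infty$, the energy divided by $U^{-1/2}(\log U)^{1/4}$ Γ-converges to an explicit functional of the source. The limit is finite only on sums of impulses in time. It charges each impulse in proportion to the square root of its size, wherever in the domain it is delivered. This gives the exact asymptotics of the least energy needed to meet a fixed tracking tolerance that the uncontrolled field misses. In the limit, three quarters of that energy go to propulsion. Finally, for fixed weights, a positive running cost, and a target generated by a nonzero source in $C([0,T];L^2)$, we show that the optimal cost has the exact order $U^{-2/5}(\log U)^{1/5}$.

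## 1. Introduction

Large robotic swarms are commonly described by a density, so that their controllers can be designed independently of the number of robots. Sinigaglia et al. (2022) use this description to steer an environmental field. The robots carry actuators, and the field receives a source equal to the actuator intensity times the swarm density. The swarm can therefore save actuation energy by crowding together. Crowding costs propulsion energy, and the top speed of the robots limits how tight a crowd can be held against diffusion.

In this paper, we ask how the optimal cost and the optimal sources depend on that top speed when it is large. To our knowledge, this question has not been considered. Earlier work on such models treats existence, optimality conditions and computation. For example, Cheng and Paley (2021) study finite teams of mobile actuators, and Roy et al. (2018) study the density equation alone. Sparse controls are usually obtained by putting a measure norm in the cost, as in Casas et al. (2013), whereas here they arise from a quadratic cost. The closest limit theorems are those of Bouchitté et al. (1996) and Monteil and Pegon (2022), who derive concave costs on atomic measures from static first-order energies. Our limit comes from a controlled evolution, involves several length scales, and forces concentration only in time.

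We first bound from below the energy needed to gather a cluster of robots, to hold it, and to act through it. Then, we construct controls that attain all three bounds at once, which identifies the limit problem and its constant. Finally, we apply these results to tracking with a prescribed tolerance and with fixed weights. All statements concern the mean-field model under assumptions (A1)–(A4) below.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^2$ and $Q=\Omega\times(0,T)$. The swarm density $q$ and the field $S$ satisfy
$$
\begin{aligned}
&q_t+\nabla\cdot(-D\nabla q+\mathbf uq+\mathbf Fq)=0, && q(0)=q_0,\\
&S_t-D_S\Delta S+\mathbf F\cdot\nabla S=kq, && S(0)=S_0,
\end{aligned}\tag{1}
$$
with zero boundary flux for $q$ and fixed Dirichlet data for $S$. Here $\mathbf F(x)$ is the current, and the controls are the velocity $\mathbf u$ and the intensity $k$. We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the $L^2$ norms in space and in space-time. The cost of Sinigaglia et al. (2022) is $J=G+E$, where
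$$
G=\frac{\alpha_T}2\|S(T)-z(T)\|^2+\frac\alpha2\|S-z\|_Q^2,\qquad
E=\frac\beta2\|\mathbf u\|_Q^2+\frac\gamma2\|k\|_Q^2 .\tag{2}
$$
The admissible set $\mathcal U_U$ consists of the measurable pairs with $|\mathbf u|\le U$ and $k\in L^2(Q)$.

Let $(\rho,S^0)$ be the uncontrolled solution of (1), and let $\bar\rho(t)=\max_{\bar\Omega}\rho(\cdot,t)$. Set
$$
L=\log U,\qquad \varepsilon=L^{1/4}U^{-1/2},\qquad c_*=(3072\,\pi^2\beta^3\gamma D^6)^{1/4}.
$$
We regard the source $kq$ as an element of $\mathcal M=C_0(\Omega\times[0,T])^*$, the space of finite signed measures. The limit energy is
$$
\mathcal I(\mu)=c_*\sum_j\sqrt{\frac{|\mu_j|(\Omega)}{\bar\rho(t_j)}}\qquad\text{if }\mu=\sum_j\mu_j\otimes\delta_{t_j}\tag{3}
$$
with at most countably many distinct times $t_j\in[0,T]$, and $\mathcal I(\mu)=+\infty$ otherwise.

The following count is a guide to the proofs. To deliver an impulse of size $a$, the swarm gathers a mass $m$ of order $\varepsilon$ where it is densest. It carries the cluster around the domain at negligible cost, and holds it at radius $D/U$ for a total time $\tau$ while the actuators run. Gathering, holding and actuation cost, respectively,
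$$
\frac{2\beta Dm}{\bar\rho},\qquad 3\pi\beta D^2\tau L,\qquad \frac{4\pi\gamma D^2a^2}{m^2U^2\tau}.\tag{4}
$$
The minimum of their sum over $m$ and $\tau$ is $c_*\varepsilon\sqrt{a/\bar\rho}$.

## 3. The Limit Control Problem

In this section, we prove a lower bound for the energy, construct controls that attain it, and deduce the convergence of $E/\varepsilon$ to $\mathcal I$.

### 3.1 Analysis

We assume throughout:

- **(A1)** $\Omega$ is bounded, open and convex, $\mathbf F\in L^\infty(\Omega)^2$, and $\int_\Omega\mathbf F\cdot\nabla\phi=0$ for all $\phi\in H^1(\Omega)$.
- **(A2)** $D,D_S,\beta,\gamma>0$ and $\alpha,\alpha_T\ge0$.
- **(A3)** $q_0\in C(\bar\Omega)$, $\min q_0>0$ and $\int_\Omega q_0=1$.
- **(A4)** $S^0,z\in C([0,T];L^2(\Omega))$.

Constants $c,C>0$ may depend on the data and on fixed auxiliary parameters, but not on $U$ or on the controls.

We use standard linear parabolic theory (Ladyzhenskaya et al., 1968). For bounded $\mathbf u$, the weak solution $q$ is unique, bounded, nonnegative and of unit mass. The density $\rho$ lies between $\min q_0$ and $\max q_0$ and is continuous on $\bar Q$ (Nittka, 2011). The Dirichlet semigroup $P_t$ of $D_S\Delta-\mathbf F\cdot\nabla$ is contractive on $L^2$ and on measures, and for $t>0$ it maps measures boundedly into $L^2$.

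For $\mu\in\mathcal M$, let $S_\mu(t)=S^0(t)+\int_{\Omega\times[0,t]}P_{t-s}\delta_x\,d\mu(x,s)$. Define $G(\mu)$ by (2), where a term with positive weight is infinite if its argument is not square integrable. Let $\lambda$ solve the adjoint problem
$$
-\lambda_t-D_S\Delta\lambda-\mathbf F\cdot\nabla\lambda=\varphi,\qquad \lambda|_{\partial\Omega}=0,\qquad\lambda(T)=\varphi_T .
$$
For smooth compactly supported data, $\lambda\in C_0(\Omega\times[0,T])$ and
$$
\langle S_\mu-S^0,\varphi\rangle+\langle (S_\mu-S^0)(T),\varphi_T\rangle=\int\lambda\,d\mu .\tag{5}
$$
Hence the convex functional $G$ is weak* lower semicontinuous. We call $\mu$ *simple* if it is a finite sum of terms $g_j\otimes\delta_{t_j}$ with $g_j\in L^2(\Omega)$ and $0<t_j<T$. For simple sources and for sources in $L^2(Q)$, identity (5) holds for all $L^2$ data.

We also need two exponential inequalities. Trudinger (1967) gives $\int e^{c\phi^2/\|\phi\|_{H^1}^2}\le C$ on $\Omega$ and on the unit square. For compactly supported $\phi\in H^1(\mathbb R^2)$, Moser (1971) gives $\int_{\{\phi\neq0\}}e^{4\pi\phi^2/\|\nabla\phi\|^2}\le C|\{\phi\ne0\}|$. By Young's inequality, the latter implies
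$$
\int_{\{\phi\ne0\}}e^{2\phi}\le C\,|\{\phi\ne0\}|\,e^{\|\nabla\phi\|^2/(4\pi)}.\tag{6}
$$
We combine these with the following consequence of convexity:
$$
\min\{B,Ae^Y\}\le A+\frac{BY}{\log(B/A)}\qquad(0<A<B,\ Y\ge0).\tag{7}
$$

The first lemma separates gathering from holding according to the level of the density. Logarithmic estimates for square-integrable drifts go back to Boccardo et al. (2003). Let $\Phi_{a,b}$ be the $C^1$ function that vanishes on $[0,a]$ and has $\Phi_{a,b}''(\xi)=\xi^{-2}1_{(a,b)}(\xi)$. Fix $\eta\in(0,1/4]$ and set
$$
K=\frac{\max q_0}{\eta},\quad \xi=\frac q\rho,\quad H(t)=\int_\Omega\rho\,\Phi_{1+2\eta,1/\eta}(\xi),\quad w=\log_+\frac{\xi}{1+\eta},\quad v=\log_+\frac qK .
$$

**Lemma 1 (Entropy estimates).** *For every bounded $\mathbf u$:*

*(a) $H(0)=0$ and $H'\le\frac{\bar\rho}{4D}\int_{\{q<K\}}|\mathbf u|^2$;*

*(b) $(1-3\eta)\int_\Omega(q-K)_+\le H$ and $|\{q>K\}|+\|v\|^2\le CH$;*

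*(c) $\|\nabla w\|_Q\le C\|\mathbf u\|_Q$, $\ \|q\|^2\le Ce^{C\|\nabla w\|^2}$ and $H\le C\|\nabla w\|^4$;*

*(d) $D\|\nabla v\|_Q\le\|(\mathbf u+\mathbf F)1_{\{q>K\}}\|_Q$.*

**Proof.** Let $\Phi=\Phi_{a,b}$ with $a\ge1$. The function $(q,\rho)\mapsto\rho\Phi(q/\rho)$ has bounded Hessian for $\rho\ge\min q_0$, so the chain rule for weak solutions applies after smoothing the indicator. Test the equation of $q$ with $\Phi'(\xi)$ and that of $\rho$ with $\Phi(\xi)-\xi\Phi'(\xi)$. The terms containing $\mathbf F$ cancel, and
$$
\frac d{dt}\int_\Omega\rho\,\Phi(\xi)=\int_{\{a<\xi<b\}}\rho\,\big(\mathbf u\cdot\nabla\log\xi-D|\nabla\log\xi|^2\big).\tag{8}
$$
Completing the square gives (a), since $\xi<1/\eta$ implies $q<K$.

On $[1/\eta,\infty)$, the function $\Phi_{1+2\eta,1/\eta}$ is positive and affine, with slope $(1+2\eta)^{-1}-\eta\ge1-3\eta$. Together with $\log^2x\le x-1$ for $x\ge1$, this gives (b).

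The first bound in (c) follows by integrating (8) with $(a,b)=(1+\eta,\infty)$. Since $\int\rho\xi=\int\rho=1$, we have $\int_{\{w=0\}}\rho\ge\eta/(1+\eta)$. Poincaré's inequality therefore gives $\|w\|_{H^1}\le C\|\nabla w\|$, and Trudinger's inequality gives the second bound. Next, $\Phi_{1+2\eta,1/\eta}(\xi)\le Cw^4e^w$. If $\|\nabla w\|\le1$, it follows that $H\le C\|w\|_{L^8}^4\|e^w\|\le C\|\nabla w\|^4$. Otherwise we use $H\le1$.

Finally,
$$
\frac d{dt}\int_\Omega\Phi_{K,\infty}(q)=\int_\Omega(\mathbf u+\mathbf F)\cdot\nabla v-D\|\nabla v\|^2 .
$$
The integral on the left is nonnegative and initially zero. Integration in time and the Cauchy–Schwarz inequality give (d). ∎

We now bring in the speed limit.

**Lemma 2 (Global bound on $q$).** *Let $U$ be large, $|\mathbf u|\le U$ and $m\ge U^{-3/4}$. For a.e. $t$ such that $H\le m$ on $[t-U^{-2},t]\cap[0,T]$,*
$$
\|q(t)\|^2\le C+Cm^2\varepsilon^{-4}\|\nabla w(t)\|^2 .
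$$

**Proof.** The function $y=\|q\|^2$ satisfies
$$
y'\le-D\|\nabla q\|^2+CU^2y.\tag{9}
$$
Apply Nash's inequality $\|\phi\|^2\le C\|\phi\|_{L^1}(\|\nabla\phi\|+\|\phi\|_{L^1})$ to $(q-K)_+$. By Lemma 1(b), $y\le Cm\|\nabla q\|+C$ on the given window. Since $mU\to\infty$, we obtain $y'\le-cy^2/m^2$ whenever $y\ge C'm^2U^2$, for a suitable $C'$.

If $y(t)$ exceeds this threshold, then $y$ exceeds it on the whole window. The window then cannot contain $0$, and integration gives $y(t)\le m^2U^2/c$. Thus $y(t)\le Cm^2U^2$ in all cases. Combining this with Lemma 1(c) through (7) proves the claim, because $\log(m^2U^2)\ge L/2$ and $U^2/L=\varepsilon^{-4}$. ∎

To identify $c_*$, we need the best constant in the bound $\|q\|^2\le Cm^2U^2$ away from the boundary. We show that no time-dependent drift does asymptotically better than the steady profile proportional to $e^{-U|x|/D}$. The use of isoperimetry on level sets is due to Talenti (1976). For parabolic comparisons, see Alvino et al. (1990) and, for divergence-free drifts, Hess-Childs et al. (2025).

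**Lemma 3 (Sharp interior bound).** *Let $\Omega'\Subset\Omega$, let $U$ be large, $|\mathbf u|\le U$ and $m\ge U^{-3/4}$. If $\int_\Omega(q-K)_+\le m$ on $[t-U^{-1},t]\cap[0,T]$, then, with an absolute constant $C_1$,*
$$
\int_{\Omega'}q(t)^2\le(1+C_1\eta)\frac{m^2U^2}{8\pi D^2}.
$$

**Proof.** *Rescaling.* Fix $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\Omega'$. Measure length in units of $D/U$ and time in units of $D/U^2$, and put $\hat q=D^2q/(mU^2)$. Then
$$
\hat q_t=\nabla\cdot(\nabla\hat q-\mathbf b\hat q),\qquad|\mathbf b|\le1+o(1),\qquad\int(\hat q-\ell_U)_+\le1,
$$
where $\ell_U=D^2K/(mU^2)\to0$. We use only the last $T_1+1$ time units, with $T_1=T_1(\eta)$ fixed below. If fewer have elapsed since time $0$, then (9) gives $\|q(t)\|^2\le C$, which suffices.

The local maximum principle (Lieberman, 1996, Chapter VI) states that $\hat q(x,t)\le C\int_{t-1}^t\int_{B_1(x)}\hat q$, with $C$ absolute when $|\mathbf b|\le2$. So $\hat q\le C_0$ on the support of $\zeta$ during the last $T_1$ units, with $C_0\ge1$ absolute. Consequently $p=\zeta\hat q$ solves, on $\mathbb R^2$,
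$$
p_t=\nabla\cdot(\nabla p-\mathbf bp-\mathbf f_1)+f_2,\qquad |\mathbf f_1|+|f_2|\le C/U .
$$

*A differential inequality.* Let $\bar p=\frac{(1+\eta)^2}{2\pi}e^{-(1+\eta)|x|}$ and $\bar W(\ell)=\int(\bar p-\ell)_+$. Fix $\ell_0>0$ with $\bar W(\ell_0)>1-\eta$. For small $\kappa\in(0,\eta)$, let $\Psi$ vanish on $(-\infty,0]$, with $\Psi''$ the symmetric tent function of integral one on $[0,2\kappa]$. Then
$$
(x-\kappa)_+\le\Psi(x)\le x_+,\qquad\Psi'(1-\Psi')\le\kappa\Psi''.
$$
For $\ell\ge\ell_0$, define
$$
W=\int\Psi(p-\ell),\quad A=-W_\ell,\quad B=W_{\ell\ell},\quad\Pi=\int\Psi''(p-\ell)|\nabla p| .
$$
The functions $W,A,B$ are continuous in $(t,\ell)$. For large $U$, we have $W\le1$ and $A\le2/\ell_0$. Test the equation with $\Psi'(p-\ell)$ and use Cauchy–Schwarz. Also apply the sharp Sobolev inequality $\|\nabla\phi\|_{L^1}\ge2\sqrt\pi\|\phi\|$ to $\Psi'(p-\ell)$. For large $U$ and $\ell\le C_0$, this gives
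$$
\Pi\ge2\sqrt{\pi(A-\kappa B)_+},\qquad W_t\le\Pi\Big(\ell+3\kappa-\frac\Pi B\Big)+\kappa\quad\text{if }\Pi>0.\tag{10}
$$

*Comparison.* The function $X(t)=\max_{\ell\ge\ell_0}(W(t,\ell)-\bar W(\ell))$ is continuous and at most $1$. Suppose that $X(t)>\eta$, with the maximum attained at $\ell$. Then $\ell_0<\ell<C_0$ and $\eta<W\le C_0A$. Let $r$ be the radius of $\{\bar p>\ell\}$. The first-order condition is $A=\pi r^2$, so $r\ge r_0:=\sqrt{\eta/(\pi C_0)}$. The second-order condition is
$$
B\le\bar W''(\ell)=\frac{2\pi r}{(1+\eta)\ell}.
$$
Both $r$ and $\ell$ lie in compact subsets of $(0,\infty)$ that depend only on $\eta$. By continuity and (10), at nearby times
$$
\Pi\ge(1-O(\kappa))\,2\pi r,\qquad \Pi/B\ge(1-O(\kappa))(1+\eta)\ell .
$$
For $\kappa=\kappa(\eta)$ small, we conclude that $W_t\le-c_1:=-\pi r_0\ell_0\eta$ at these times. Hence $X(s)\ge X(t)+c_1(t-s)$ for $s<t$ close to $t$. This inequality propagates backwards through the whole window, which contradicts $X\le1$ if $T_1=1/c_1$. Thus $X\le\eta$ at the final time.

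*Conclusion.* We use $\int p^2=2\int_0^{C_0}\int(p-\ell)_+\,dx\,d\ell$. The inner integral is at most $1/m$ for all $\ell$, at most $1$ for $\ell\ge\ell_U$, and at most $\bar W(\ell-\kappa)+\eta$ for $\ell\ge\ell_0+\kappa$. Since $1\le\bar W+\eta$ on $[0,\ell_0]$,
$$
\int p^2\le\frac{2\ell_U}m+2\kappa+2C_0\eta+\int\bar p^2 .
$$
Here $\ell_U/m\to0$ and $\int\bar p^2=(1+\eta)^2/(8\pi)$. Undoing the scaling multiplies the left side by $m^2U^2/D^2$. ∎

**Lemma 4 (Compactness and lower bound).** *Let $(\mathbf u,k)\in\mathcal U_U$ satisfy $E\le C\varepsilon$ along a sequence $U\to\infty$. Then $kq$ is bounded in $L^1(Q)$. If $kq\overset*\rightharpoonup\mu$ in $\mathcal M$, then $\mathcal I(\mu)\le\liminf E/\varepsilon$.*

**Proof.** By Lemma 1, $H\le C\varepsilon$ and $\int_0^T\sqrt H\le C\varepsilon$, so $\int_0^TH\le C\varepsilon^{3/2}$. Lemma 2 gives $\|q\|_Q^2\le C/\varepsilon$. Hence $\|kq\|_{L^1}\le\|k\|_Q\|q\|_Q\le C$.

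Pass to a subsequence along which $E/\varepsilon$ tends to its lower limit. Fix $\eta$, $\Omega'$ and $\zeta$ as in Lemma 3, and define
$$
e_1=\frac\beta{2\varepsilon}\int_{\{q<K\}}|\mathbf u|^2,\qquad e_2=\frac{\beta D^2}{2\varepsilon}\|\nabla(\zeta v)\|^2,\qquad e_3=\frac\gamma{2\varepsilon}\|k\|^2 .
$$
Lemma 1(b,d) gives $D\|\nabla(\zeta v)\|_Q\le\|\mathbf u1_{\{q>K\}}\|_Q+C\varepsilon^{3/4}$. Along a further subsequence, $(e_1+e_2+e_3)\,dt$ therefore converges weak* to a measure $\Lambda$ on $[0,T]$ with $\Lambda([0,T])\le\lim E/\varepsilon$.

Let $I$ be a relatively open interval of $[0,T]$, and let $I_s$ be its closed $s$-neighborhood in $[0,T]$. Put $A_i=\int_{I_s}e_i$ and $\bar\rho_s=\max_{I_s}\bar\rho$. Either $0\in I_s$, or $H=O(\varepsilon^2)$ at some time in $[\inf I-s,\inf I-s/2]$. Integrating Lemma 1(a) from that time, we see that for large $U$ Lemma 3 applies at every $t\in I$ with
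$$
m=\frac{\varepsilon\bar\rho_s(A_1+s)}{2\beta D(1-3\eta)} .
$$
On the other hand, (6) and Lemma 1(b) give
$$
\int_{\Omega'}q^2\le C+C\varepsilon\, e^{\|\nabla(\zeta v)\|^2/(4\pi)} .
$$
Since $\log(m^2U^2/\varepsilon)=(\frac32+o(1))L$, inequality (7) yields
$$
\int_{\Omega'}q^2\le C+(1+C_1\eta+o(1))\frac{m^2U^2}{48\pi^2D^2L}\|\nabla(\zeta v)\|^2\qquad\text{on }I .
$$
Integrate over $I$, use Cauchy–Schwarz, and recall that $\varepsilon^4U^2=L$. With an absolute constant $C_2$,
$$
\Big(\int_I\int_{\Omega'}|kq|\Big)^2\le o(1)+(1+C_2\eta)\frac{\bar\rho_s^2}{c_*^4}\,64(A_1+s)^2A_2A_3 .
$$
By the arithmetic-geometric mean inequality, $64x^2yz\le(x+y+z)^4$. Let $U\to\infty$ and then $s\to0$. The measure $\bar\mu=|\mu|(\Omega'\times\cdot)$ satisfies
$$
\bar\mu(I)\le(1+C_2\eta)\,c_*^{-2}\,\big(\max_{\bar I}\bar\rho\big)\,\Lambda(\bar I)^2.\tag{11}
$$

We conclude as in the concentration-compactness lemma of Lions (1985). Given $\kappa>0$, remove the finitely many atoms of $\Lambda$ of size at least $\kappa$. Any compact subset of the remainder has a finite cover by intervals with $\Lambda(\bar I)<\kappa$ whose closures have bounded overlap. By (11), the remainder has $\bar\mu$-measure at most $C\kappa$. Hence $\bar\mu$ is purely atomic. Shrinking $I$ to a point in (11) and summing gives
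$$
c_*\sum_t\sqrt{\bar\mu(\{t\})/\bar\rho(t)}\le(1+C_2\eta)\lim E/\varepsilon .
$$
Finally, let $\eta\to0$ and $\Omega'\uparrow\Omega$. ∎

### 3.2 Construction of Controls

We now build a short burst of activity that delivers one impulse. The cluster is gathered by an approximately backward heat flow, a device used by Bianchini et al. (2017) to create Dirac masses. It is held with an exponential core, as suggested by Lemma 3, and a power-law tail, as suggested by Moser's logarithmic test functions.

**Lemma 5 (Cost of a burst).** *Fix $\nu>2$, $\eta\in(0,1)$ and $\kappa\in(0,1/10)$. The following holds for all large $U$. Put $r_1=U^{-9/10}$ and $R=r_1+U^{-1}(mU^2)^{1/\nu}$, and suppose that*
$$
U^{-3/4}\le m\le U^{-1/4},\quad0<\tau\le m,\quad mL^2\le h^2\le L^{-2},\quad\frac{R^2}{h^2}+\frac{r_1}h\le mU^{-3\kappa}.\tag{12}
$$
*Let $0<t_0\le T-2h^2$ and $g\in L^2(\Omega)$. The bounded control constructed below belongs to $\mathcal U_U$. Outside $[t_0,t_0+h^2]$ it vanishes and $q=\rho$. Moreover,*
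$$
\|\mathbf u\|_Q^2\le(1+\eta)\Big(\frac{4Dm}{\bar\rho(t_0)}+2\pi\nu D^2\tau\log(mU^2)\Big),\qquad
\|k\|_Q^2\le(1+\eta)\frac{8\pi D^2\|g\|_{L^1}^2}{m^2U^2\tau}.\tag{13}
$$

**Proof.** Let $\Omega_i$ be the squares of a grid of side $h$ that lie in $\Omega$, and let $x_i$ be their centers. Put $a_i=\int_{\Omega_i}g$ and $a=\sum|a_i|\le\|g\|_{L^1}$. If $a=0$, we take the zero control. Let $x_0$ be a center at which $\rho(\cdot,t_0)$ is largest, and let $\rho_0=\frac12\min q_0$.

*The traveling profile.* Let $\phi$ be the probability density proportional to $(1-|y|^2/(4Dn))_+^n$, with $n\ge4/\kappa$ large and fixed. Under $\phi$, the variable $|y|^2/(4Dn)$ has the Beta$(1,n+1)$ law. This gives
$$
\int\phi\Big(\frac{|y|^2}4+D^2|\nabla\log\phi|^2\Big)=D\Big(\frac n{n+2}+\frac{n+1}{n-1}\Big),\tag{14}
$$
which tends to $2D$ as $n\to\infty$. Set $p_s(x)=\frac ms\phi(x/\sqrt s)$. Since $|\nabla\phi|\le C\phi^{1-1/n}$,
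$$
\frac{|\nabla p_s|}{\rho_0+p_s}\le Cs^{-1/2}U^{2/n}=o(U)\qquad(s\ge r_1^2).\tag{15}
$$

*The holding profile.* Let $\phi_*(y)=e^{-|y|}$ for $|y|\le r_*$ and $\phi_*(y)=e^{-r_*}(|y|/r_*)^{-\nu}$ beyond, with $r_*\ge\nu$ large and fixed. Put $r_c=(1+\eta/4)D/U$ and
$$
p_*(x)=\big(M\phi_*(x/r_c)-\rho_0\big)_+,
$$
where $M$ is chosen so that $\int p_*=m$. Then $Mr_c^2\int\phi_*=(1+o(1))m$, so $M$ is of order $mU^2$ and $p_*$ is supported in $B_{CR}$. Direct computation gives
$$
\frac{|\nabla p_*|}{\rho_0+p_*}\le\frac1{r_c},\qquad
\int\frac{|\nabla p_*|^2}{(\rho_0+p_*)^2}\le2\pi\nu\log(mU^2)+C,\qquad
\|p_*\|^2\ge\frac{m^2U^2}{(1+\eta)8\pi D^2}.\tag{16}
$$
The last bound uses $\int\phi_*^2/(\int\phi_*)^2\to1/(8\pi)$ as $r_*\to\infty$.

*The velocity.* Let $\psi=p_{mL}(\cdot-x_0)$, so that $\psi\le C/L$. We construct a path $p(t)\ge0$ from $\psi$ back to $\psi$, starting at time $t_0$, and a flux $\mathbf j$ with $p_t+\nabla\cdot\mathbf j=0$. Both have compact support in $\Omega$. Then $q=\rho-\psi+p\ge\rho_0+p$ solves (1) with $\mathbf u=\mathbf u_1+\mathbf u_2$, where
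$$
\mathbf u_1=\frac{\mathbf j+D\nabla p}q,\qquad\mathbf u_2=-\frac{D\nabla\psi+\mathbf F(p-\psi)}q .
$$
We have $|\mathbf u_2|\le Cm^{-1/2}=o(U)$ and $\|\mathbf u_2(t)\|^2\le C(L^{-2}+m)$. The path will last at most $3mL\le h^2$, so $\|\mathbf u_2\|_Q^2=o(m)$. It consists of four kinds of stages.

*(i) Gathering and release.* At the start, $p=p_s(\cdot-x_0)$, with $s$ decreasing at unit rate from $mL$ to $r_1^2$. At the end, this motion is reversed. The fluxes are $\mp(x-x_0)p/(2s)$, so $|\mathbf u_1|=o(U)$ by (15). By continuity of $\rho$, we have $q\ge b+p$ on the support of $p$, with $b=\bar\rho(t_0)-o(1)$. Substitute $x-x_0=\sqrt s\,y$ and use $\int_0^\infty(m\phi)^2(bs+m\phi)^{-2}ds=m\phi/b$. The two stages together then contribute at most $2m/b$ times (14) to $\|\mathbf u_1\|_Q^2$. For large $n$ and $U$, this is at most $(1+\eta/2)4Dm/\bar\rho(t_0)$.

*(ii) Travel.* In between, the profile $p_{r_1^2}$ is translated at speed $1/r_1$ through all centers, row by row, and back to $x_0$. The flux is $p$ times the velocity of translation. The route has length at most $C/h$, and the support stays in $\Omega$ by convexity. By (15), $|\mathbf u_1|=o(U)$ and $\|\mathbf u_1(t)\|^2\le CU^\kappa$.

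*(iii) Reshaping.* At each center, which we take as the origin, the profile changes from $p^0=p_{r_1^2}$ to $p^1=p_*$, and later changes back. Let $p=(1-\chi)p^0+\chi p^1$, with $|\dot\chi|$ proportional to $\min\{\chi,1-\chi\}+U^{-2}$ and duration $\tau_1=R^2U^\kappa$. The constant of proportionality is at most $4L/\tau_1$. Since $p^0,p^1\le U^2$,
$$
|\dot\chi|(\rho_0+p^0+p^1)\le CL\tau_1^{-1}(\rho_0+p).
$$
With $r=|x|$, take $\mathbf j=\dot\chi\,\frac x{r^2}\int_0^r(p^0-p^1)(s)\,s\,ds$. The profiles are radially nonincreasing, have equal mass, and are supported in $B_{CR}$. The integral is therefore bounded by $CR^2(p^0+p^1)(r)$. For $r\le r_c$, it is also bounded by $Cr^2(\rho_0+p^0+p^1)(r)$, by the gradient bounds in (15) and (16). Hence
$$
\frac{|\mathbf j|}q\le\frac{CLU^{-\kappa}}{r+r_c}\,1_{B_{CR}} .
$$
Also, $|\nabla p|/(\rho_0+p)$ is at most the larger of the corresponding ratios for $p^0$ and $p^1$. Thus $|\mathbf u_1|\le D/r_c+o(U)$ and $\|\mathbf u_1(t)\|^2\le CU^\kappa$.

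By (12), all stages (ii) and (iii) together last at most $CmU^{-2\kappa}$. They contribute $O(mU^{-\kappa})$ to $\|\mathbf u_1\|_Q^2$.

*(iv) Actuation.* Between the two reshapings at $x_i$, we keep $p=p_*(\cdot-x_i)$ and $\mathbf j=0$ for a time $\tau|a_i|/a$. During this time we define $k$ by
$$
kq=\operatorname{sgn}(a_i)\frac a\tau\,\omega(\cdot-x_i),\qquad\omega=\frac{p_*^2}{\|p_*\|^2},
$$
and at all other times $k=0$. Since $q\ge p$, we have $\|k\|_Q^2\le a^2/(\tau\|p_*\|^2)$. Now (16) gives the remaining terms of (13). In every stage, $|\mathbf u|\le D/r_c+o(U)\le U$. ∎

**Lemma 6 (Accuracy of a burst).** *Let $S$ be the field produced by the control of Lemma 5, and let $\mu=g\otimes\delta_{t_0}$. Then*
$$
\|S-S_\mu\|_Q+\|(S-S_\mu)(T)\|\le Ch\sqrt L\,\|g\|\,(T-t_0)^{-1/2}.
$$
*For fixed $g$ and $t_0$, also $kq\overset*\rightharpoonup\mu$ as $U\to\infty$.*

**Proof.** The source has constant sign and integral $a_i$ on $\Omega_i\times I$, where $I=[t_0,t_0+h^2]$, and it vanishes elsewhere. Since $h\to0$, the last claim follows.

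For the estimate, use (5) with $\|\varphi\|_Q^2+\|\varphi_T\|^2\le1$. Parabolic smoothing gives
$$
\sup_I\|\nabla\lambda\|+\|\lambda_t\|_{L^2(\Omega\times I)}+\|\Delta\lambda\|_{L^2(\Omega\times I)}\le B:=C(T-t_0)^{-1/2}.
$$
Let $b_i=\sup_I\|\nabla\lambda\|_{L^2(\Omega_i)}$. Take cutoffs $\zeta_i$ equal to $1$ on $\Omega_i$, supported in the doubled square, with $|\nabla\zeta_i|\le C/h$. Then
$$
\frac d{dt}\int_\Omega\zeta_i^2|\nabla\lambda|^2=-2\int_\Omega\lambda_t\,\nabla\cdot(\zeta_i^2\nabla\lambda).
$$
Integrating absolute values over $I$, summing over $i$, and using $|I|=h^2$, we get $\sum b_i^2\le CB^2$.

Let $\bar\lambda_i(t)$ be the mean of $\lambda(t)$ on $\Omega_i$. The probability density $\omega(\cdot-x_i)$ is supported in $\Omega_i$ and bounded by $CU^2$. By Jensen's inequality and Trudinger's inequality on the square, the difference $d_i(t)=\int\omega(\cdot-x_i)\lambda(t)-\bar\lambda_i(t)$ satisfies $e^{cd_i^2/b_i^2}\le CU^2h^2$. Thus $|d_i|\le C\sqrt L\,b_i$.

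Moreover, $|\bar\lambda_i(t)-\bar\lambda_i(t_0)|\le\|\lambda_t\|_{L^2(\Omega_i\times I)}$ for $t\in I$, and $\sum a_i^2\le h^2\|g\|^2$. Therefore
$$
\Big|\int_Qkq\lambda-\sum_ia_i\bar\lambda_i(t_0)\Big|\le Ch\sqrt L\,\|g\|B .
$$
Finally, $|\sum a_i\bar\lambda_i(t_0)-\int g\lambda(t_0)|\le Ch\|g\|B$. This follows from Poincaré's inequality on the squares and Hardy's inequality on the rest of $\Omega$, which lies within $\sqrt2h$ of $\partial\Omega$. ∎

### 3.3 Convergence

We can now identify the limit of the control energy.

**Theorem 7 (Impulsive limit).** *Assume (A1)–(A4), and let $U\to\infty$.*

*(i) If $(\mathbf u,k)\in\mathcal U_U$ and $E=O(\varepsilon)$, the sources $kq$ are weak\* relatively compact in $\mathcal M$. Along any sequence with $kq\overset*\rightharpoonup\mu$, we have $\liminf E/\varepsilon\ge\mathcal I(\mu)$ and $\liminf G(kq)\ge G(\mu)$.*

*(ii) If $\mathcal I(\mu)<\infty$, there are $(\mathbf u,k)\in\mathcal U_U$ with $kq\overset*\rightharpoonup\mu$, $E/\varepsilon\to\mathcal I(\mu)$ and $G(kq)\to G(\mu)$.*

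**Proof.** Part (i) is Lemma 4 and the lower semicontinuity of $G$. For (ii), it therefore suffices to bound the upper limits.

First let $\mu=g\otimes\delta_{t_0}\neq0$ be simple. Apply Lemma 5 with
$$
m=\frac{\bar\rho(t_0)\,\mathcal I(\mu)\,\varepsilon}{4\beta D},\qquad\tau=\frac{\mathcal I(\mu)\,\varepsilon}{12\pi\beta D^2L},\qquad h=\frac1L .
$$
Conditions (12) hold for large $U$ if $\kappa<\frac12-\frac1\nu$, and $\log(mU^2)=(\frac32+o(1))L$. By (13),
$$
\limsup E/\varepsilon\le(1+\eta)\Big(\frac12+\frac\nu8+\frac14\Big)\mathcal I(\mu).
$$
Lemma 6 gives the convergence of $kq$ and of $G$. A diagonal choice with $\eta\to0$ and $\nu\to2$ settles this case. Since $q=\rho$ after each burst, bursts can be concatenated, which settles all simple $\mu$.

For general $\mu$ as in (3), put $\mu^s=\sum_jP_s\mu_j\otimes\delta_{t_j}$. Then $\mathcal I(\mu^s)\le\mathcal I(\mu)$, and $\mu^s\overset*\rightharpoonup\mu$ as $s\to0$. Since $S_{\mu^s}-S^0=P_s(S_\mu-S^0)$, we also have $G(\mu^s)\to G(\mu)$ whenever $G(\mu)$ is finite.

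For fixed $s$, $\sum_j\|P_s\mu_j\|<\infty$. We may thus truncate the sum and move the times $0$ and $T$ slightly inwards, with arbitrarily small changes in $G$, in $\mathcal I$, and in the weak* topology. The result is simple. A diagonal argument finishes the proof, since the weak* topology is metrizable on bounded sets. ∎

## 4. Tracking Results

In this section, we apply the analysis to two versions of the control problem. In the first, a tolerance $\sigma>0$ is prescribed and the energy is minimized:
$$
\mathcal E_U(\sigma)=\inf\{E:(\mathbf u,k)\in\mathcal U_U,\ G(kq)\le\sigma\}.
$$

**Theorem 8 (Prescribed tolerance).** *Assume (A1)–(A4) and $0<\sigma<G(0)$. Then*
$$
\lim_{U\to\infty}\frac{U^{1/2}}{(\log U)^{1/4}}\,\mathcal E_U(\sigma)=\min\{\mathcal I(\mu):G(\mu)\le\sigma\}\in(0,\infty).
$$
*For any feasible controls with $E/\mathcal E_U(\sigma)\to1$, the sources are weak\* relatively compact, and every limit point attains this minimum. Furthermore,*
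$$
\frac{\beta\|\mathbf u\|_Q^2}{2E}\to\frac34,\qquad\frac{\gamma\|k\|_Q^2}{2E}\to\frac14 .
$$

**Proof.** Suppose that $(\varphi,\varphi_T)$ annihilates the left side of (5) for all simple $\mu$. Then $\lambda=0$, so $\varphi=0$ and $\varphi_T=0$. The responses to simple sources are therefore dense in $L^2(Q)\times L^2(\Omega)$, and some simple $\mu'$ has $G(\mu')<\sigma$.

Let $G(\mu)\le\sigma$ and $\mathcal I(\mu)<\infty$. For $0<s<1$, the source $(1-s)\mu+s\mu'$ has $G<\sigma$ and $\mathcal I\le\mathcal I(\mu)+\sqrt s\,\mathcal I(\mu')$. Applying Theorem 7(ii) and letting $s\to0$ gives $\limsup\mathcal E_U(\sigma)/\varepsilon\le\mathcal I(\mu)$. Theorem 7(i), applied to nearly optimal controls, gives the reverse bound, the existence of the minimum, and the claim on limit points. The minimum is positive because $\mu=0$ is not feasible.

Now take a subsequence along which $kq\overset*\rightharpoonup\mu$ and the two terms of $E/\varepsilon$ converge, to $E_{\mathbf u}$ and $E_k$. Lemma 4, with $\gamma$ replaced by $s\gamma$, gives
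$$
E_{\mathbf u}+sE_k\ge s^{1/4}\mathcal I(\mu)\qquad\text{for all }s>0,
$$
with equality at $s=1$. Differentiating at $s=1$ gives $E_k=\mathcal I(\mu)/4$. ∎

In the second version, the weights are fixed and we study $V(U)=\inf_{\mathcal U_U}J$. The number of impulses used now grows with $U$, and the exponent changes.

**Theorem 9 (Fixed weights).** *Assume (A1)–(A4) and $\alpha>0$. Let $z=S_f$ for a nonzero source $f\in C([0,T];L^2(\Omega))$. Then there are $c,C>0$ such that, for all large $U$,*
$$
c\,\frac{(\log U)^{1/5}}{U^{2/5}}\le V(U)\le C\,\frac{(\log U)^{1/5}}{U^{2/5}} .
$$

**Proof.** Put $\theta=\varepsilon^{2/5}$. Then $\varepsilon^4=\theta^{10}$, and the claimed order is $\theta^2$.

*Upper bound.* Let $n=\lceil T/\theta\rceil$ and $t_j=jT/n$. Define
$$
g_j=\int_{t_{j-1}}^{t_j}P_{t_j-s}f(s)\,ds,\qquad\mu=\sum_{j=1}^{n-1}g_j\otimes\delta_{t_j}.
$$
Then $\|g_j\|\le C\theta$ and $\|S_\mu(t)-z(t)\|\le C\theta$ on $[0,T]$. Realize each impulse by Lemma 5 with
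$$
m=\theta^3,\quad\tau=m/L,\quad h=\theta/\sqrt L,\quad\nu=3,\quad\eta=1/2,\quad\kappa=1/100 .
$$
Up to powers of $L$, the quantities $m$, $R^2/h^2$ and $r_1/h$ are $U^{-3/5}$, $U^{-2/3}$ and $U^{-7/10}$, so (12) holds. By (13), each burst costs at most $C(\theta^3+\theta^2\varepsilon^4\theta^{-9})\le C\theta^3$. Hence $E\le C\theta^2$. By Lemma 6 and linearity,
$$
\|S-S_\mu\|_Q+\|(S-S_\mu)(T)\|\le C\theta^2\sum_{j=1}^{n-1}(T-t_j)^{-1/2}\le C\theta .
$$
Thus $G\le C\theta^2$ as well.

*Lower bound.* Choose $\varphi\in C_c^\infty(\Omega)$ and an interval $I_0$ on which $\int_\Omega f\varphi\ge1$. Suppose that a control in $\mathcal U_U$ has $J\le\kappa\theta^2$, with $\kappa\le1$. The constants below do not depend on $\kappa$, and we use Lemmas 1 and 2 with $\eta=1/4$.

The interval $I_0$ contains at least $c/\theta$ disjoint intervals of length $4\theta$. By Lemma 1(c), on one of them
$$
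\int\big(\|\mathbf u\|^2+\|k\|^2+\|\nabla w\|^2+\|S-z\|^2\big)\,dt\le C\kappa\theta^3.\tag{17}
$$
At some time in its first quarter, $H\le C\|\nabla w\|^4\le C\theta^4$. By Lemma 1(a), $H\le C\theta^3$ on the last three quarters. Let $I$ be the second half. Lemma 2 and (17) give
$$
\Big(\int_I\int_\Omega|kq|\Big)^2\le C\kappa\theta^3\big(\theta+\theta^6\varepsilon^{-4}\theta^3\big)\le C\kappa\theta^2 .
$$
The function $Z=\int_\Omega(S-z)\varphi$ satisfies
$$
Z'=\int_\Omega(S-z)(D_S\Delta\varphi+\mathbf F\cdot\nabla\varphi)+\int_\Omega(kq-f)\varphi .
$$
Consequently $Z(t)-Z(t+\theta)\ge(1-C\sqrt\kappa)\theta$ whenever $t$ and $t+\theta$ lie in $I$. For small $\kappa$, this implies $\int_IZ^2\ge\theta^3/8$. But (17) gives $\int_IZ^2\le C\kappa\theta^3$. So $\kappa$ is bounded below independently of $U$. ∎

Theorem 9 covers the type of problem in Test Case 2 of Sinigaglia et al. (2022), where the swarm maintains $z=S_0$ under homogeneous Dirichlet conditions. Indeed, for $0\ne S_0\in H^2(\Omega)\cap H_0^1(\Omega)$, one takes $f=-D_S\Delta S_0+\mathbf F\cdot\nabla S_0$. Since $V(U)\to0$ while every control has $J>0$, the existence theorem of that paper needs an additional restriction on the controls, such as the speed limit used here.

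## References

Alvino, A., Trombetti, G., and Lions, P.-L. (1990). Comparison results for elliptic and parabolic equations via Schwarz symmetrization. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7, 37–65.

Bianchini, S., Colombo, M., Crippa, G., and Spinolo, L.V. (2017). Optimality of integrability estimates for advection-diffusion equations. arXiv:1702.00321.

Boccardo, L., Orsina, L., and Porretta, A. (2003). Some noncoercive parabolic equations with lower order terms in divergence form. *J. Evol. Equ.*, 3, 407–418.

Bouchitté, G., Dubs, C., and Seppecher, P. (1996). Transitions de phases avec un potentiel dégénéré à l'infini, application à l'équilibre de petites gouttes. *C. R. Acad. Sci. Paris Sér. I*, 323, 1103–1108.

Casas, E., Clason, C., and Kunisch, K. (2013). Parabolic control problems in measure spaces with sparse solutions. *SIAM J. Control Optim.*, 51, 28–63.

Cheng, S. and Paley, D.A. (2021). Optimal control of a 2D diffusion-advection process with a team of mobile actuators under jointly optimal guidance. *Automatica*, 133, 109866.

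Hess-Childs, E., Raquépas, R., and Rowan, K. (2025). Divergence-free drifts decrease concentration. arXiv:2503.16723.

Ladyzhenskaya, O.A., Solonnikov, V.A., and Ural'tseva, N.N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Lieberman, G.M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Lions, P.-L. (1985). The concentration-compactness principle in the calculus of variations. The limit case, part 1. *Rev. Mat. Iberoamericana*, 1, 145–201.

Monteil, A. and Pegon, P. (2022). Mass concentration in rescaled first order integral functionals. arXiv:2203.01250.

Moser, J. (1971). A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20, 1077–1092.

Nittka, R. (2011). Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations*, 251, 860–880.

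Roy, S., Annunziato, M., Borzì, A., and Klingenberg, C. (2018). A Fokker–Planck approach to control collective motion. *Comput. Optim. Appl.*, 69, 423–459.

Sinigaglia, C., Manzoni, A., Braghin, F., and Berman, S. (2022). Indirect optimal control of advection-diffusion fields through robotic swarms. arXiv:2202.09308.

Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 3, 697–718.

Trudinger, N.S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.*, 17, 473–483.
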